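# On Sanov's theorem and optimal regression estimation under widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed design regression model
$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n,$$
with identically distributed errors that are widely orthant dependent (WOD) with dominating coefficients $g(n)$. We first find the worst-case form of Sanov's theorem for such errors. For any marginal law and $g(n)=e^{\gamma n}$, the rate function is $(J-\gamma)_+$, where $J$ is the larger of two relative entropies minimized under stochastic order constraints. A single sequence attains this rate, and for $\gamma=0$ it is negatively associated.

Next, for a known error law, any design and any prescribed modulus of continuity at a point, we construct an estimator whose error there exceeds $r$ with probability at most $2g(n)e^{-\Lambda_n(r)}$, with an explicit exponent. We prove a lower bound for all estimators with exponent $(1+\eta)\Lambda_n(r)$, for any $\eta>0$. It holds for $r$ in a bounded range, under a weak form of log-concavity of the error density that allows heavy tails and jumps. For such densities and rowwise WOD arrays, this yields a necessary and sufficient condition on the design and on $g(n)$ for the existence of a completely consistent estimator.

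**Keywords** Widely orthant dependent random variables · Negative association · Sanov's theorem · Nonparametric regression model · Complete consistency

**Mathematics Subject Classification** 60F10 · 62G05 · 60E15

## 1 Introduction

Many limit theorems for independent random variables have been extended along the chain
$$\text{independent}\subset\text{NA}\subset\text{NSD}\subset\text{NOD}\subset\text{END}\subset\text{WOD}$$
of negatively associated, negatively superadditive dependent, negatively orthant dependent, extended negatively dependent and widely orthant dependent variables. These extensions give sufficient conditions, and leave open how much is really lost at each step. This paper determines the loss on the exponential scale, both for the empirical measure and for the estimation of a regression function.

We begin with the definitions. A sequence $T_n$ *converges completely* to a constant $t$ if $\sum_nP(|T_n-t|>\varepsilon)<\infty$ for every $\varepsilon>0$. The following notion is due to Wang et al. [22].

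**Definition 1.1** A vector $(X_1,\dots,X_n)$ is *WOD with coefficient* $g\ge1$ if, for all real $y_1,\dots,y_n$,
$$P\Big(\bigcap_i\{X_i>y_i\}\Big)\le g\prod_iP(X_i>y_i),\qquad P\Big(\bigcap_i\{X_i\le y_i\}\Big)\le g\prod_iP(X_i\le y_i).$$
A sequence has coefficients $g(n)$ if its first $n$ terms are WOD with coefficient $g(n)$, for each $n$. A triangular array is *rowwise WOD* with coefficients $g(n)$ if the same is true of its $n$th row.

Bounded coefficients define END, and $g\equiv1$ defines NOD. A family is NA if bounded nondecreasing functions of disjoint finite subfamilies always have nonpositive covariance [14]. A vector is NSD if the expectation of every supermodular function is at most its value under independence [12]. That NA implies NSD was proved in [4].

Dubhashi and Ranjan [8] and Shao [18] showed that the classical exponential and convex bounds for sums remain true under NA. For WOD variables, Shen [19] obtained a Bernstein inequality, Chen et al. [2] proved strong limit theorems, and Cui and Wang [5] studied precise large deviations of sums. These results concern sums of the variables or of monotone functions of them. For independent samples, Sanov's theorem [17] goes much further and describes the large deviations of the whole empirical measure.

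A standard application is the model
$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n,\tag{1.1}$$
in which the design points are known and lie in a compact set $A\subset\mathbb R^d$, and $f:A\to\mathbb R$ is unknown. Under WOD errors, Wang et al. [23] proved complete consistency of the weighted estimator $\sum_iW_{ni}(x)Y_{ni}$, and He [11] obtained rates close to $n^{-1/3}$ for the Priestley–Chao estimator. Zhang et al. [24] improved the result of [23] as follows.

**Theorem A** *Let each row of errors be distributed as an initial segment of a mean zero WOD sequence with $g(n)=O(n^\lambda)$, $\lambda\ge0$. Let the sequence be stochastically dominated by $X$, where $E|X|^{2p}<\infty$ for some $p\ge1$. If the weights satisfy the normalization and localization conditions $(H_1)$–$(H_3)$ of [24], and $\max_i|W_{ni}(x)|=O(n^{-1/p})$, then the weighted estimator converges completely to $f(x)$ at each continuity point $x$ of $f$.*

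The value of $\lambda$ affects neither the moment condition nor the conclusion of Theorem A. This raises two questions. What is the exact price of the coefficient $g(n)$ when every estimator is allowed? And when $g\equiv1$, are the errors as good as independent ones?

To answer them we need some notation. Write $\beta\preceq\alpha$ if $\beta((y,\infty))\le\alpha((y,\infty))$ for all $y$, and let $H(\cdot|\cdot)$ be relative entropy. Given a law $F$ on $\mathbb R$, let $\mathcal P$ be the space of probability measures on its closed support, with the weak topology. For $\nu\in\mathcal P$ put
$$J^+(\nu)=\inf_{\alpha\succeq\nu}H(\alpha|F),\qquad J^-(\nu)=\inf_{\beta\preceq\nu}H(\beta|F),\qquad J=\max(J^+,J^-).$$
Let $L_n$ be the empirical measure of the $n$th row of an array, or of the first $n$ terms of a sequence.

**Theorem 1.1** *Let $F$ be any law on $\mathbb R$ and let $0\le\gamma<\infty$. The function $J$ has compact level sets, and the following hold.*

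*(i) For every rowwise WOD array with marginal law $F$ and $\limsup_n n^{-1}\log g(n)\le\gamma$, and every closed $\mathcal C\subset\mathcal P$,*
$$\limsup_{n\to\infty}\frac1n\log P(L_n\in\mathcal C)\le-\inf_{\nu\in\mathcal C}(J(\nu)-\gamma)_+ .$$

*(ii) There is a WOD sequence with marginal law $F$ and coefficients $e^{\gamma n}$ such that, for every open $\mathcal O\subset\mathcal P$,*
$$\liminf_{n\to\infty}\frac1n\log P(L_n\in\mathcal O)\ge-\inf_{\nu\in\mathcal O}(J(\nu)-\gamma)_+ .$$
*If $\gamma=0$, the sequence can be chosen NA.*

**Remark 1.1** The classes NA, NSD, NOD, END, and WOD with subexponential coefficients, all have the same worst-case rate $J$. The whole loss relative to Sanov's rate $H(\cdot|F)$ occurs at the first step of the chain. It can be infinite, since
$$J(\delta_y)=-\log\min\{F((-\infty,y]),F([y,\infty))\}.$$
For example, there is an NA sequence of standard normal variables such that, for every $\varepsilon>0$, more than 99% of the first $n$ terms lie in $(-\varepsilon,\varepsilon)$ with probability at least $2^{-n-o(n)}$. Under independence this probability is at most $2^n\varepsilon^{0.99n}$. We do not claim that the sequence in (ii) is stationary.

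We turn to model (1.1), with errors of known marginal law $F$. For $t\ge0$, let $F_t$ be $F$ shifted to the right by $t$, and put $\pi_t=F+F_t$ and $q_t=dF_t/d\pi_t$. Let $\bar q_t:\mathbb R\to[0,1]$ be a nondecreasing function closest to $q_t$ in $L^2(\pi_t)$, that is, its isotonic regression. Define
$$Z_\theta(t)=\int\bar q_t^{\,1-\theta}(1-\bar q_t)^\theta\,d\pi_t,\qquad0<\theta<1 .$$

Fix $x\in A$ and a function $\omega:A\to[0,\infty)$ with $\omega(x)=0$. Let $\mathcal F_\omega$ be the class of all $f$ with $|f(y)-f(x)|\le\omega(y)$ on $A$. For an accuracy $r>0$ put
$$v_i=(r-\omega(x_{ni}))_+,\qquad\Lambda_n(r)=\sup_{0<\theta<1}\sum_{i=1}^n\log\frac1{Z_\theta(2v_i)} .$$
The functions $f_\pm=\pm(r-\omega)_+$ belong to $\mathcal F_\omega$. Our lower bounds use the following condition.

**(H)** $F$ has a density $\varphi$ that is positive exactly on an interval $(a,b)$, possibly unbounded. For each $0<T<b-a$ there is $M<\infty$ such that
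$$\varphi(y-t)\varphi(z)\le M\varphi(z-t)\varphi(y)\qquad\text{for }y\le z,\ 0\le t\le T .$$

Log-concave densities satisfy (H) with $M=1$. More generally, (H) holds if $\log\varphi$ is, on $(a,b)$, the sum of a concave function, a Lipschitz function and a bounded function. This covers Student, Cauchy and Pareto laws, finite normal mixtures, and many densities with jumps.

**Theorem 1.2** *Let $n$, the design, $\omega$ and $g\ge1$ be arbitrary, and let all errors have marginal law $F$.*

*(i) For every $F$ and $r>0$ there is an estimator $\hat f_n(x)$, not depending on $g$, such that*
$$P(|\hat f_n(x)-f(x)|>r)\le2g\,e^{-\Lambda_n(r)}$$
*for all $f\in\mathcal F_\omega$ and all error vectors that are WOD with coefficient $g$.*

*(ii) Assume (H), and let $0<R<(b-a)/2$ and $\eta>0$. There is $c=c(F,R,\eta)>0$ with the following property. For each $0<r\le R$ there are two error vectors $\varepsilon^\pm$, WOD with coefficient $g$, such that every estimator $T_n$ satisfies*
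$$\max_\pm P_\pm(|T_n-f_\pm(x)|\ge r)\ge c\min\{1,\ g\,e^{-(1+\eta)\Lambda_n(r)}\}.\tag{1.2}$$
*Here $P_\pm$ refers to model (1.1) with function $f_\pm$ and errors $\varepsilon^\pm$. If $g=1$, the vectors are NSD.*

*(iii) Under the assumptions of (ii), the vectors can be chosen NA if the right side of (1.2) is replaced by $c\,n^{-7}e^{-(1+\eta)\Lambda_n(r)}$.*

**Remark 1.2** Dependence thus has two separate costs. The coefficient subtracts $\log g$ from the exponent. In addition, the likelihood ratio in Chernoff's testing exponent [3] is replaced by its isotonic regression. The second cost vanishes for log-concave errors. By (iii), NA errors already incur it in full whenever $\Lambda_n(r)/\log n\to\infty$.

**Remark 1.3** For independent Gaussian errors, Korostelev [16] found exact minimax large deviation asymptotics. The passage from monotone tests to an estimator follows Huber [13], and the reduction to a hardest pair of functions follows Donoho and Liu [7]. Feng et al. [10] used the monotone projection of the score, an infinitesimal analogue of $\bar q_t$, to find the best convex M-estimator for independent errors. In Theorem 1.2 the estimator is unrestricted, and it is the dependence that forces the projection. The main new tools are the constructions in Lemmas 3.2 and 3.3.

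## 2 An application to complete consistency and some examples

Theorem 1.2 shows exactly how far the polynomial growth condition of Theorem A can be relaxed when the estimator may be chosen freely. Put $N_n(\varepsilon)=\#\{i:\|x_{ni}-x\|<\varepsilon\}$.

**Theorem 2.1** *Let $F$ satisfy (H), and let the design and the numbers $g(n)\ge1$ be arbitrary. The following are equivalent.*

*(a) There are estimators that converge completely to $f(x)$ for every $f$ continuous at $x$ and every rowwise WOD array of errors with marginal law $F$ and coefficients $g(n)$.*

*(b) $\sum_ng(n)\exp\{-\varepsilon N_n(\varepsilon)\}<\infty$ for every $\varepsilon>0$.*

**Proof** Assume (b), and choose $s_n\downarrow0$ so slowly that $\sum_ng(n)\exp\{-s_nN_n(s_n)\}<\infty$. Take a sample median of the $Y_{ni}$ with $\|x_{ni}-x\|<s_n$, and subtract the unique median of $F$. Fix $\zeta>0$. For large $n$ we have $|f(x_{ni})-f(x)|\le\zeta$ in this window. An estimation error larger than $2\zeta$ then forces at least half of the errors in the window to lie on one side of the median of $F$, at distance more than $\zeta$. By Lemma 3.1 and Hoeffding's argument, this has probability at most $2g(n)\exp\{-c_\zeta N_n(s_n)\}$, with $c_\zeta>0$. These bounds are summable.

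Conversely, suppose that the series in (b) diverges for some $\varepsilon$. Take $\omega(y)=\|y-x\|$. By Lemma 3.4, $\inf_\theta Z_\theta(t)\to1$ as $t\to0$. Hence a sufficiently small fixed $r<\varepsilon$ satisfies $2\Lambda_n(r)\le\varepsilon N_n(\varepsilon)$ for all $n$. With $\eta=1$, the right side of (1.2) is then not summable. So any sequence of estimators fails to converge completely for one of the two fixed functions $f_\pm$. $\square$

If $N_n(\varepsilon)$ has order $n$ for each $\varepsilon$, as for equally spaced designs, (b) says that $\log g(n)=o(n)$. No moment condition is involved. The converse chooses the law of each row separately, so it concerns rowwise WOD arrays, a larger class than the initial segments in Theorem A.

Theorem 1.2 also gives sharp constants. Let $A=[0,1]$, $x_{ni}=i/n$, $0<x<1$, $\omega(y)=|y-x|$ and $g(n)=n^\lambda$. Call $r_n$ *critical* if
$$\sum_n\sup P(|T_n-f(x)|>cr_n)$$
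is finite for suitable estimators when $c>1$, and infinite for all estimators when $0<c<1$. The supremum is over $\mathcal F_\omega$ and over WOD errors with marginal law $F$ and coefficient $g(n)$.

When $r\to0$ and $nr\to\infty$, we have $\sum v_i\sim nr^2$ and $\sum v_i^2\sim2nr^3/3$. In each example below, Theorem 1.2 shows that the critical accuracy is obtained by solving $\Lambda_n(r_n)\sim(1+\lambda)\log n$.

**Example 2.1** For $N(0,\sigma^2)$ errors, $-\log Z_\theta(t)=\theta(1-\theta)t^2/(2\sigma^2)$. For errors uniform on $(-\frac12,\frac12)$, $Z_\theta(t)=1-t$ when $t<1$. The critical accuracies are, respectively,
$$\Big(\frac{3\sigma^2(1+\lambda)\log n}{n}\Big)^{1/3}\qquad\text{and}\qquad\Big(\frac{(1+\lambda)\log n}{2n}\Big)^{1/2}.$$
Thus the exponent $\lambda$ of Theorem A reappears in the optimal constant.

**Example 2.2** Let $\varphi(y)=\frac23e^y$ for $y\le0$ and $\varphi(y)=\frac13e^{-y}$ for $y>0$. For $t\le\log(4/3)$, the function $\bar q_t$ is obtained by averaging $q_t$ over each of these two half-lines. Therefore
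$$Z_\theta(t)=\tfrac23e^{-(1-\theta)t}+\tfrac13(3-2e^{-t})^{1-\theta}=1-\theta(1-\theta)t^2+O(t^3),$$
and the critical accuracy is the Gaussian one with $\sigma^2=1/2$. On the other hand,
$$\int\sqrt{\varphi(y)\varphi(y-t)}\,dy=e^{-t/2}\big(1+\tfrac{\sqrt2}{3}t\big)=1-\big(\tfrac12-\tfrac{\sqrt2}3\big)t+O(t^2).$$
With independent errors, the likelihood ratio test therefore separates $f_+$ from $f_-$ with summable error probabilities for $r$ of order $(\log n/n)^{1/2}$. With NSD errors of the same marginal law, $r$ of order $(\log n/n)^{1/3}$ is needed in the worst case.

## 3 Some lemmas

Inequalities written with $\le$ between measures hold on all Borel sets. We also use $\preceq$ for finite measures of equal mass. Two such ordered measures have an ordered coupling, given by their quantile functions. A Borel set is *increasing* or *decreasing* if its indicator is coordinatewise nondecreasing or nonincreasing, and *monotone* if it is either.

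The first lemma is standard; see [22].

**Lemma 3.1** *Let $(X_i)$ be WOD with coefficient $g$. If the functions $\chi_i:\mathbb R\to[0,\infty]$ are all nondecreasing or all nonincreasing, then $E\prod_i\chi_i(X_i)\le g\prod_iE\chi_i(X_i)$.*

**Proof** By taking limits, Definition 1.1 extends to any mixture of open and closed half-lines pointing in the same direction. Write $\chi_i=\int_0^\infty1\{\chi_i>s\}\,ds$ and use Tonelli's theorem. $\square$

The next lemma shows that measures dominated by the product law on monotone sets and in their marginals can be placed inside an NA law at polynomial cost. The idea is that a Farlie–Gumbel–Morgenstern law [15] satisfies the NA inequalities with a quantitative margin.

**Lemma 3.2** *Let $\gamma\ge0$, and let $\mu$ be the product of uniform laws on $(0,1)^{\mathbb N}$. For each $n$, let $Q_n$ be a measure on $(0,1)^n$ whose one-dimensional marginals are at most Lebesgue measure. Suppose that*
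$$Q_n(E)\le e^{\gamma j}\mu(E)\tag{3.1}$$
*for every monotone set $E$ depending on the first $j\le n$ coordinates. Then there is a WOD sequence with uniform marginals and coefficients $e^{\gamma n}$ whose first $n$ terms have law at least $c_\gamma n^{-7}Q_n$, for every $n$. The constant $c_\gamma>0$ depends only on $\gamma$. If $\gamma=0$, the sequence is NA.*

**Proof** Extend $Q_n$ to $(0,1)^{\mathbb N}$ by independent uniform coordinates. Taking sections shows that (3.1) then holds for every $j$. Let $m_n\le1$ be the mass of $Q_n$, and let $\ell_{ni}\le1$ be its marginal densities. Put
$$G_n(u)=m_n+\sum_{i\le n}(\ell_{ni}(u_i)-m_n),\qquad D_n=Q_n-G_n\mu,\qquad D=\sum_nw_nD_n,\qquad w_n=\frac1{200n^7}.$$
Then $|G_n|\le n$, and every one-dimensional marginal of $D_n$ is zero.

If $\gamma>0$, let $\zeta=1-e^{-\gamma}$ and $P=\mu+\zeta D$. Since $\sum(n+1)w_n<1$, this is a probability measure with uniform marginals, and $P\ge\zeta w_nQ_n$. For monotone $E$ depending on the first $j$ coordinates,
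$$P(E)\le(1+\zeta e^{\gamma j})\mu(E)\le e^{\gamma j}\mu(E),$$
as required.

Now let $\gamma=0$. Put $h_i(u)=2u_i-1$ and $b_i=1/(2i^2)$, so that $\sum b_i<1$. Define
$$V=\sum_{i<j}b_ib_jh_ih_j,\qquad P=(1-V)\mu+D .$$
Since $|V|\le1/2$ and $\sum nw_n<1/2$, $P$ is a probability measure with uniform marginals, and $P\ge w_nQ_n$. It remains to prove that $P$ is NA.

Let $\phi$ and $\chi$ be nondecreasing $[0,1]$-valued functions of disjoint finite sets of coordinates. Write
$$\tilde\phi=\phi-\int\phi\,d\mu,\qquad\sigma_i(\phi)=\int\phi h_i\,d\mu,\qquad\sigma(\phi)=\sum_ib_i\sigma_i(\phi),$$
and similarly for $\chi$. For any values of the other coordinates, $\int\phi h_i\,du_i\ge0$. Hence $\sigma_i(\phi)\ge0$, and $|\int\phi h_ih_j\,d\mu|\le\sigma_i(\phi)$ for $j\ne i$. Together with independence, this gives
$$\Big|\int\tilde\phi V\,d\mu\Big|\le\tfrac12\sigma(\phi),\qquad\int\tilde\phi\tilde\chi V\,d\mu=\sigma(\phi)\sigma(\chi).\tag{3.2}$$

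To treat $D_n$, first let $E$ be an increasing set depending on the first $n$ coordinates, with $s=\mu(E)$. Up to an endpoint, a section of $E$ in direction $i$ is an interval $(t,1)$. Its indicator has variance $t(1-t)=\int_t^1(2u-1)\,du$. The Efron–Stein inequality [9] bounds a variance by the sum of the expected one-coordinate conditional variances. So
$$s(1-s)\le\sum_{i\le n}\sigma_i(1_E)\le2n^2\sigma(1_E).\tag{3.3}$$
Since $D_n(E)=-D_n(E^c)$ and both sets are monotone, (3.1) gives
$$|D_n(E)|\le2n\min(s,1-s)\le4ns(1-s)\le8n^3\sigma(1_E).\tag{3.4}$$

Let $E'$ be a second such set, depending on coordinates disjoint from those of $E$, with $s'=\mu(E')$. The function $(1_E-s)(1_{E'}-s')$ can be positive only on the increasing set $E\cap E'$ and on the decreasing set $E^c\cap E'^c$. By (3.1), its $Q_n$-integral is at most $2s(1-s)s'(1-s')$. Its absolute value has $\mu$-integral $4s(1-s)s'(1-s')$. Therefore
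$$\int(1_E-s)(1_{E'}-s')\,dD_n\le6n\,s(1-s)s'(1-s')\le24n^5\sigma(1_E)\sigma(1_{E'}).\tag{3.5}$$

Return to $\phi$ and $\chi$. Integrating out their coordinates beyond $n$ does not increase $\sigma(\phi)$ or $\sigma(\chi)$. It also leaves the $D_n$-integrals of $\tilde\phi$, $\tilde\chi$ and $\tilde\phi\tilde\chi$ unchanged, because the two sets of coordinates are disjoint. Apply (3.4) and (3.5) to the level sets of the resulting functions, integrate over the levels, and sum over $n$. We obtain
$$\Big|\int\tilde\phi\,dD\Big|\le\tfrac1{20}\sigma(\phi),\qquad\int\tilde\phi\tilde\chi\,dD\le\tfrac14\sigma(\phi)\sigma(\chi),$$
and the first bound also holds for $\chi$. Combining these with (3.2),
$$\operatorname{Cov}_P(\phi,\chi)=\int\tilde\phi\tilde\chi\,dP-\int\tilde\phi\,dP\int\tilde\chi\,dP\le\Big(-1+\tfrac14+\big(\tfrac{11}{20}\big)^2\Big)\sigma(\phi)\sigma(\chi)\le0.\qquad\square$$

A factor $n^{-7}$ is too costly for questions of complete convergence. The following construction avoids it in the WOD class. Its exchange step is a mass transfer of the kind used by Tchen [21].

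**Lemma 3.3** *Let $m\ge2$ be an integer. For $1\le i\le N$, let $\mu_i$ and $\beta_i\preceq\nu_i\preceq\alpha_i$ be laws on $\mathbb R$ such that*
$$\alpha_i\le m\mu_i,\quad\beta_i\le m\mu_i,\quad\nu_i\le m\beta_i,\qquad\sum_iH(\alpha_i|\mu_i)\le\Delta,\quad\sum_iH(\beta_i|\mu_i)\le\Delta .$$
*Put $\mu=\bigotimes\mu_i$, $\Delta'=\Delta+\sqrt{8m(m+2)\Delta}$ and $K=m^2e^{\Delta'}$. There is a measure $Q\le\bigotimes\nu_i$ of mass at least $3/4$ with the following properties.*

*(a) $Q(E)\le K\mu(E)$ for every monotone $E$, and the $i$th marginal of $Q$ is at most $K\mu_i$.*

*(b) For each $g\ge1$ there is a WOD law $P$ with coefficient $g$ and marginals $\mu_i$ such that*
$$P\ge(m+1)^{-2}\min\{1,g/(2K)\}\,Q.$$
*If $g=1$, $P$ is NSD.*

**Proof** *Step 1: one coordinate.* Omit the index $i$. For $0\le j\le m$ put $\alpha^j=\alpha+\frac jm(\nu-\alpha)$. Let $\kappa^+$ and $\kappa^-$ be the positive and negative parts of $(\alpha-\nu)/m$. They have equal mass, and $\kappa^-\preceq\kappa^+$. For $1\le j\le m$ we have $\kappa^+\le\alpha^{j-1}$ and $\kappa^-\le\beta$. Moreover,
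$$\beta-\kappa^-\preceq\alpha^{j-1}-\kappa^+,$$
because the right side minus the left side is $\alpha^j-\beta$.

Thus there is a pair $X^{j-1}\ge Y^j$ with laws $\alpha^{j-1}$ and $\beta$, together with an event on which their restricted laws are $\kappa^+$ and $\kappa^-$. Put $(X^j,S^j)=(Y^j,X^{j-1})$ on this event, and $(X^j,S^j)=(X^{j-1},Y^j)$ off it. Then $X^j$ has law $\alpha^j$. Glue these couplings together for $j=1,\dots,m$. The variable $X^m$ has law $\nu$, and $Y^m\le X^m\le X^0$.

Let $\ell$ be the $\mu_i$-density of $(\alpha+m\beta)/(m+1)$. Add a variable $W$ with density $\ell^W=1-(\ell-1)/m$. We use the elementary inequalities
$$u(\log u)^2\le(u-1)^2\le2m(u\log u-u+1),\qquad0\le u\le m.\tag{3.6}$$
Since relative entropy is at most the $\chi^2$-divergence,
$$H(\ell^W\mu_i|\mu_i)\le m^{-2}\int(\ell-1)^2d\mu_i\le H(\ell\mu_i|\mu_i).$$

*Step 2: stopping.* Carry out Step 1 independently for $i=1,\dots,N$. Call $X^0,Y^1,\dots,Y^m,W$ the *reference vectors*. A reference vector $U$ has independent coordinates with densities $\ell_i^U\le m$. Their relative entropies sum to at most $\Delta$; for $W$ this follows from Step 1 and convexity.

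Put $\Pi_k^U=\prod_{i\le k}\ell_i^U(U_i)$. Let $\tau$ be the first $k$ at which $\log\Pi_k^U>\Delta'$ for some reference vector $U$, and let $\tau=\infty$ if there is none. Each $\log\Pi^U_k$ has mean at most $\Delta$, and by (3.6) its variance is at most $2m\Delta$. Kolmogorov's inequality, applied to the $m+2$ reference vectors, gives $P(\tau<\infty)\le1/4$. If $\Delta=0$, this probability is zero.

For $i>\tau$, replace the $i$th coordinate of all the vectors $X^j,Y^j,S^j,W$ by one common fresh variable with law $\mu_i$. Mark the resulting vectors with hats. The event $\{\tau\ge i\}$ is independent of the variables with index $i$. So, for a reference vector $U$ and nonnegative functions $\chi_i$, successive conditioning gives
$$E\Big[\frac{\prod_i\chi_i(\hat U_i)}{\Pi^U_{\tau\wedge N}}\Big]\le\prod_i\int\chi_i\,d\mu_i .$$
Since $\Pi^U_{\tau\wedge N}\le me^{\Delta'}\le K$, the law $\mathcal L(\hat U)$ is at most $K\mu$ on measurable rectangles, and hence on all Borel sets.

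Let $Q$ be the law of $X^m$ restricted to $\{\tau=\infty\}$. Property (a) follows from $Y^m\le X^m\le X^0$ and $\nu_i\le m^2\mu_i$.

*Step 3: exchange.* Define the probability measures
$$\Xi=\frac{\mathcal L(\hat X^0)+\sum_j\mathcal L(\hat Y^j)+m(m+1)\mathcal L(\hat W)}{(m+1)^2},\qquad \Xi'=\frac{\mathcal L(\hat X^m)+\sum_j\mathcal L(\hat S^j)+m(m+1)\mathcal L(\hat W)}{(m+1)^2}.$$
We have $\Xi\le K\mu$ and $\Xi'\ge(m+1)^{-2}Q$. The choice of $W$ and the independence of $\{\tau\ge i\}$ show that $\Xi$ has marginals $\mu_i$. So does $\Xi'$, since the exchanges only permute values within each coordinate.

The coordinatewise maximum and minimum of $\hat X^j$ and $\hat S^j$ are $\hat X^{j-1}$ and $\hat Y^j$. Thus, for supermodular $\Phi$,
$$\Phi(\hat X^j)+\Phi(\hat S^j)\le\Phi(\hat X^{j-1})+\Phi(\hat Y^j).$$
Summing over $j$ gives $\int\Phi\,d\Xi'\le\int\Phi\,d\Xi$ whenever the integrals exist.

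Let $\vartheta=\min\{1,g/(2K)\}$. Put $P_0=(1-\vartheta)\mu+\vartheta\Xi$ if $g\ge2$, and $P_0=\mu$ otherwise. In both cases $\vartheta\Xi\le P_0\le g\mu$. Hence $P=P_0+\vartheta(\Xi'-\Xi)$ is a probability measure with marginals $\mu_i$, and $P\ge\vartheta\Xi'$. Also $\int\Phi\,dP\le\int\Phi\,dP_0$ for supermodular $\Phi$. Indicators of upper and lower orthants are supermodular, so (b) follows. $\square$

The last lemma collects properties of isotonic regression; see [1] for background. We omit the index $t$, and write $\rho=q/(1-q)$ and $\bar\rho=\bar q/(1-\bar q)$, with values in $[0,\infty]$.

**Lemma 3.4** *For every bounded Borel function $k\ge0$ and every real $y$,*
$$\int k(\bar q)(q-\bar q)\,d\pi=0,\qquad\int_{(y,\infty)}k(\bar q)(q-\bar q)\,d\pi\le0.\tag{3.7}$$
*Under (H), $Z_\theta(t)\ge\int\min\{\varphi(y),\varphi(y-t)\}\,dy$, and for $t\le T$ we have $\rho/M\le\bar\rho\le M\rho$ $\pi$-almost everywhere.*

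**Proof** The minimizer $\bar q$ exists by Helly's theorem. By truncation, it also minimizes the distance to $q$ among all bounded nondecreasing functions. If $k$ is Lipschitz, then $\bar q+sk(\bar q)$ is nondecreasing for small $|s|$. Differentiating at $s=0$ gives the equality in (3.7), which then extends to Borel $k$.

Perturbing by $s1_{(y,\infty)}$, $s>0$, gives the inequality for $k=1$. The half-line $(y,\infty)$ consists of the set $\{\bar q>\bar q(y)\}$, which contributes zero by the equality, and a set on which $\bar q=\bar q(y)$. So the integral for general $k$ is $k(\bar q(y))$ times the integral for $k=1$.

The equality in (3.7) says that $\bar q$ is the conditional mean of $q$ given $\bar q$. By Jensen's inequality,
$$Z_\theta(t)\ge\int\min(\bar q,1-\bar q)\,d\pi\ge\int\min(q,1-q)\,d\pi,$$
which is the stated bound.

Finally, put $\rho^*(z)=\sup_{a<y\le z}\rho(y)$ on $(a,b+t)$. This function is nondecreasing, and (H) gives $\rho^*/M\le\rho\le\rho^*$. If $q$ lies between two nondecreasing functions, so does $\bar q$, since otherwise truncation would reduce the distance. Hence $\rho^*/M\le\bar\rho\le\rho^*$, which proves the last claim. $\square$

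## 4 Proof of Theorem 1.1

*Upper bound.* Suppose that $0\le c<J^+(\nu)$. The set $\mathcal K_c=\{\alpha:H(\alpha|F)\le c\}$ is convex and compact [6, Section 6.2], and none of its elements satisfies $\alpha\succeq\nu$. So, for each $\alpha\in\mathcal K_c$, the supremum of $\int\psi\,d(\nu-\alpha)$ over bounded continuous nondecreasing $\psi$ is infinite. By the minimax theorem [20], there are one such $\psi$ and a number $t$ with
$$\max_{\alpha\in\mathcal K_c}\int\psi\,d\alpha<t<\int\psi\,d\nu .$$
The set $\mathcal U=\{\nu':\int\psi\,d\nu'>t\}$ is a neighborhood of $\nu$ on which $J^+\ge c$. We claim that
$$P(L_n\in\mathcal U)\le\min\{1,g(n)e^{-nc}\}.\tag{4.1}$$

If $t\ge\operatorname{ess\,sup}_F\psi$, the probability is zero. Otherwise there is $s>0$ such that $\psi$ has mean $t$ under the law $\alpha_s$ proportional to $e^{s\psi}F$. Then $\alpha_s\notin\mathcal K_c$, so
$$st-\log\int e^{s\psi}dF=H(\alpha_s|F)>c.$$
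Markov's inequality and Lemma 3.1 now give (4.1).

The same argument with nonincreasing functions applies to $J^-$. In particular, $J$ is lower semicontinuous. Its level sets are tight, because each $\nu$ with $J(\nu)\le c$ lies stochastically between two elements of $\mathcal K_{c+1}$. They are therefore compact. A finite covering argument based on (4.1) proves (i) for compact sets.

To pass to closed sets, fix $c>0$ and choose $y_j>0$ with $2F(\{|y|>y_j\})^{1/j}\le e^{-cj}$ for $j\ge1$. A union bound over subsets of $\{1,\dots,n\}$, applied to each tail, gives
$$P\big(L_n(\{|y|>y_j\})>2/j\big)\le2g(n)e^{-ncj}.$$
Thus, outside an event of probability at most $2g(n)\sum_je^{-ncj}$, the measure $L_n$ belongs to a compact set that does not depend on $n$. Since $c$ is arbitrary, (i) follows.

*Lower bound.* Call a pair $(\nu,c)$ *simple* if there are laws $\beta\preceq\nu\preceq\alpha$ with the following two properties:

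- $H(\alpha|F)<c$ and $H(\beta|F)<c$;
- all three laws have $F$-densities that are constant on the cells of a finite partition of $\mathbb R$ into intervals of positive $F$-measure.

We first show that, if $J(\nu)<c$, then $\nu$ is a weak limit of laws $\nu'$ with $(\nu',c)$ simple. For such a partition $(B_j)$, the map
$$\alpha\mapsto\sum_j\alpha(B_j)F(\cdot|B_j)$$
preserves stochastic order and does not increase relative entropy. So it suffices to find partitions for which the image of $\nu$ is close to $\nu$.

Take a maximal $\varepsilon$-separated subset of the support of $F$, and cut the line midway between consecutive points. Every cell has positive $F$-measure and meets the support in a set of diameter at most $2\varepsilon$. Make the partition finite by merging, if necessary, the cells in two tails of total $\nu$-mass less than $\varepsilon$. The image of $\nu$ tends to $\nu$ as $\varepsilon\to0$.

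Now choose a sequence $(\nu_k,c_k)$ that is dense in the set of simple pairs, with corresponding laws $\alpha_k$ and $\beta_k$. Lift these laws to $(0,1)$ by composing their densities with the quantile function $F^{-1}$. This preserves their order and their relative entropies.

For each $k$, take independent identically distributed triples $U_i^-\le U_i\le U_i^+$ whose marginals are the lifts of $\beta_k,\nu_k,\alpha_k$. Let $\ell^\pm$ be the densities of $U_i^\pm$. By the strong law of large numbers, there is $C_k$ such that the event
$$\Omega_k=\Big\{\prod_{i\le j}\ell^\pm(U_i^\pm)\le C_ke^{c_kj}\ \text{ for both signs and all }j\Big\}$$
has probability at least $1/2$. Enlarge $C_k$ so that it also bounds the density of $U_i$.

Let $R_{kn}$ be the law of $(U_1,\dots,U_n)$ restricted to $\Omega_k$, and let $\mu$ be as in Lemma 3.2. Suppose that $E$ is monotone and depends on the first $j\le n$ coordinates. Comparison with $U^+$ if $E$ is increasing, and with $U^-$ if it is decreasing, gives $R_{kn}(E)\le C_ke^{c_kj}\mu(E)$. Since $c_kj-n(c_k-\gamma)_+\le\gamma j$, the measures
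$$Q_n=\sum_{k\ge1}2^{-k}C_k^{-1}e^{-n(c_k-\gamma)_+}R_{kn}$$
satisfy the assumptions of Lemma 3.2. Apply $F^{-1}$ to each term of the sequence given by that lemma. The result has marginal law $F$ and coefficients $e^{\gamma n}$, and it is NA if $\gamma=0$.

If $\nu_k\in\mathcal O$, the empirical measure of $F^{-1}(U_1),\dots,F^{-1}(U_n)$ lies in $\mathcal O$ with probability tending to one. Hence, for large $n$,
$$P(L_n\in\mathcal O)\ge\tfrac14c_\gamma n^{-7}\,2^{-k}C_k^{-1}e^{-n(c_k-\gamma)_+}.$$
For any $\nu\in\mathcal O$ with $J(\nu)<\infty$, we can choose $\nu_k\in\mathcal O$ with $c_k$ arbitrarily close to $J(\nu)$. This proves (ii). $\square$

## 5 Proof of Theorem 1.2

Relabel the observations so that $v_i>0$ exactly for $i\le N$. If $N=0$, all the assertions are immediate, so let $N\ge1$. For $i\le N$ put $t_i=2v_i$ and $G_i=F_{t_i}$. Write $\pi_i,q_i,\bar q_i,\bar\rho_i$ for the objects associated with $t_i$.

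*Proof of (i).* The set
$$\Gamma=\Big\{y\in\mathbb R^N:\prod_i\bar q_i(y_i)>\prod_i(1-\bar q_i(y_i))\Big\}$$
is increasing. Define
$$\hat f_n(x)=\sup\{z:(Y_{ni}+v_i-z)_{i\le N}\in\Gamma\}.$$
Infinite values are counted as errors below, and may be replaced by zero.

Let $f\in\mathcal F_\omega$. At $z=f(x)+r$ we have $Y_{ni}+v_i-z\le\varepsilon_{ni}$. At $z=f(x)-r$ we have $Y_{ni}+v_i-z\ge\varepsilon_{ni}+t_i$. Consequently,
$$P(|\hat f_n(x)-f(x)|>r)\le P\big((\varepsilon_{ni})_{i\le N}\in\Gamma\big)+P\big((\varepsilon_{ni}+t_i)_{i\le N}\notin\Gamma\big).$$
By (3.7), $F(\bar q_i=1)=G_i(\bar q_i=0)=0$, and
$$\int\bar\rho_i^{\,1-\theta}dF=\int\bar\rho_i^{\,-\theta}dG_i=Z_\theta(t_i).$$
Apply Markov's inequality and Lemma 3.1 to $\prod_i\bar\rho_i(\varepsilon_{ni})^{1-\theta}$ and to $\prod_i\bar\rho_i(\varepsilon_{ni}+t_i)^{-\theta}$. Each of the two probabilities is at most $g\prod_iZ_\theta(t_i)$. Taking the infimum over $\theta$ proves (i).

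*Proof of (ii) and (iii).* The variable $Y_{ni}+v_i$ has law $F$ under $f_-$ and law $G_i$ under $f_+$. We shall find one product law that can be placed inside both hypotheses. Choose $0<\zeta<1/4$ with $(1+\zeta)^2/(1-2\zeta)\le1+\eta$. All constants below depend only on $F$, $R$ and $\eta$.

*Step 1: truncation.* Since $2R<b-a$ and translation is continuous in $L^1$,
$$\kappa:=\inf_{0\le t\le2R}\int\min\{\varphi(y),\varphi(y-t)\}\,dy>0 .$$
By Lemma 3.4, $Z_\theta(t_i)\ge\kappa$. Choose $\delta>0$ with $\delta^\zeta\le\zeta^2\kappa/4$. Let $B_i$ be the interval $\{\delta\le\bar q_i\le1-\delta\}$. For $0\le\theta\le1$ put
$$Z^*_{i\theta}=\int_{B_i}\bar q_i^{\,1-\theta}(1-\bar q_i)^\theta d\pi_i,\qquad\Lambda^*(\theta)=-\sum_i\log Z^*_{i\theta}.$$

Suppose that $\zeta\le\theta\le1-\zeta$, and abbreviate $Z=Z_\theta(t_i)$. Then
$$1-Z=\int\big[(1-\theta)\bar q_i+\theta(1-\bar q_i)-\bar q_i^{\,1-\theta}(1-\bar q_i)^\theta\big]\,d\pi_i .$$
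The integrand is nonnegative. Outside $B_i$, the subtracted term is at most $\delta^\zeta$, so the integrand is at least $\zeta/2$. Therefore
$$Z-Z^*_{i\theta}\le\delta^\zeta\pi_i(B_i^c)\le\tfrac12\zeta\kappa(1-Z)\le\tfrac12\zeta Z(1-Z).$$
It follows that $-\log Z^*_{i\theta}\le-(1+\zeta)\log Z$. It also follows that $Z^*_{i,1/2}\ge\kappa/2$, whence $\pi_i(B_i)\ge\kappa$ and
$$\delta\kappa\le Z^*_{i\theta}\le1\qquad\text{for all }0\le\theta\le1.\tag{5.1}$$
By (3.7), this range includes $Z^*_{i1}=F(B_i)$ and $Z^*_{i0}=G_i(B_i)$.

The function $\Lambda^*$ is smooth, concave and nonnegative. From now on, let $\theta$ be a point where it attains its maximum $\Delta$ on $[0,1]$. The point $(1-2\zeta)\theta+\zeta$ lies in $[\zeta,1-\zeta]$, and by concavity the value of $\Lambda^*$ there is at least $(1-2\zeta)\Delta$. Hence
$$\Delta\le\frac{1+\zeta}{1-2\zeta}\,\Lambda_n(r).\tag{5.2}$$

*Step 2: the common law.* Define
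$$\alpha_i=\frac{1_{B_i}\bar\rho_i^{\,1-\theta}}{Z^*_{i\theta}}\,F,\qquad\beta_i=\frac{1_{B_i}\bar\rho_i^{\,-\theta}}{Z^*_{i\theta}}\,G_i .$$
By (3.7), these are probability measures, and they give the same distribution to $\bar\rho_i$. Moreover,
$$\beta_i-\alpha_i=\frac{1_{B_i}\bar\rho_i^{\,-\theta}}{Z^*_{i\theta}(1-\bar q_i)}\,(q_i-\bar q_i)\,\pi_i,$$
so the inequality in (3.7) gives $\beta_i\preceq\alpha_i$.

The derivative of $\Lambda^*$ at $\theta$ is $s=\sum_i\int\log\bar\rho_i\,d\alpha_i$. At a maximum on $[0,1]$ we have $(1-\theta)s\le0\le\theta s$. Thus
$$\sum_iH(\alpha_i|F)=\Delta+(1-\theta)s\le\Delta,\qquad\sum_iH(\beta_i|G_i)=\Delta-\theta s\le\Delta.\tag{5.3}$$

Next put $F_i^-=F(\cdot\,|\,\bar q_i\le1-\delta)$ and $G_i^+=G_i(\cdot\,|\,\bar q_i\ge\delta)$. Then
$$H(F_i^-|F)\le-\log F(B_i)\le H(\alpha_i|F),\qquad H(G_i^+|G_i)\le-\log G_i(B_i)\le H(\beta_i|G_i).\tag{5.4}$$
We have $F_i^-\preceq F\preceq G_i\preceq G_i^+$. Monotonicity of the density ratios also gives $F_i^-\preceq\alpha_i$ and $\beta_i\preceq G_i^+$. Let $\nu_i$ be the law whose distribution function is the minimum of those of $F_i^-$ and $\beta_i$. Then
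$$F_i^-\preceq\nu_i\preceq\alpha_i,\qquad\beta_i\preceq\nu_i\preceq G_i^+.\tag{5.5}$$

Since $\nu_i\le F_i^-+\beta_i$, the law $\nu_i$ has a density. Since $\beta_i\preceq\nu_i\preceq\alpha_i$, it is concentrated on $B_i$. By Lemma 3.4 with $T=2R$ and by (5.1), the densities of $F,G_i,F_i^-,G_i^+,\alpha_i,\beta_i$ are within constant factors of each other on $B_i$. Also $F_i^-\le F/(\delta\kappa)$ and $G_i^+\le G_i/(\delta\kappa)$. So there is an integer $m=m(F,R,\eta)\ge2$ such that
$$F_i^-,\alpha_i\le mF,\qquad\beta_i,G_i^+\le mG_i,\qquad\nu_i\le mF_i^-,\qquad\nu_i\le m\beta_i.\tag{5.6}$$

*Step 3: the two hypotheses.* By (5.3)–(5.6), Lemma 3.3 applies to the first chain in (5.5) with $\mu_i=F$, and to the second with $\mu_i=G_i$. We obtain measures $Q_-,Q_+\le\bigotimes\nu_i$, each of mass at least $3/4$. Their minimum $Q_-\wedge Q_+$ therefore has mass at least $1/2$. By (5.2), the constant in the lemma satisfies
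$$K\le Ce^{(1+\zeta)\Delta}\le Ce^{(1+\eta)\Lambda_n(r)}.$$

Use the two laws from Lemma 3.3(b) as the laws of $(Y_{ni}+v_i)_{i\le N}$ under $f_-$ and $f_+$. Let the errors with $i>N$ have law $F$ and be independent of each other and of the rest. Both error vectors have marginals $F$ and are WOD with coefficient $g$. They are NSD if $g=1$.

The two laws of the data dominate a common measure of mass at least
$$\tfrac12(m+1)^{-2}\min\{1,g/(2K)\}.$$
On $\{T_n\ge0\}$ the estimator is at distance at least $r$ from $f_-(x)=-r$. On the complement it is at distance at least $r$ from $f_+(x)=r$. One of these events carries at least half of the common mass. This proves (1.2).

For (iii), map $Q_\pm/K$ to $(0,1)^N$ by the marginal distribution functions of the respective hypotheses. These are continuous, and strictly increasing on their supports. By Lemma 3.3(a), each image satisfies the assumptions of Lemma 3.2 with $\gamma=0$, if the measures in all other dimensions are taken to be zero. Mapping back gives NA laws with the required marginals that dominate $c_0N^{-7}K^{-1}Q_\pm$. Adding independent coordinates preserves NA [14], and $N\le n$. The same two-point argument completes the proof. $\square$
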